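# Estimating an Unbounded Copula Density up to the Corner

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the relative error of copula density estimators for i.i.d. data with unknown margins. The error is measured on cones that reach the corner, hence beyond the range of the data. We show that a family of positive continuous copula densities can be estimated with uniformly vanishing relative error if and only if it is separable at the corner. One rank-based estimator succeeds for all tail dependent copulas with a regularly varying density, whereas no estimator succeeds for more than countably many Gaussian copulas. Under Hölder smoothness of order at least one on the logarithmic scale and a polynomial second order condition, we find the minimax rate at every distance from the corner. For a known tail order, the rate is worst at an intermediate distance and then improves towards the corner. Under tail dependence, a data-driven estimator attains it at all distances simultaneously. For an unknown tail order, we find the exact depth at which consistency is lost.

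**Key words:** Unbounded copula; relative convergence; tail dependence; extrapolation; minimax rate; adaptive bandwidth; ranks.

## 1 Introduction

A copula describes the dependence in a random vector separately from its margins. In risk management the part that matters most is a corner of the unit cube, where all components are extreme together. The densities of the Clayton, Gumbel, Student and Gaussian copulas explode at a corner, so the natural measure of accuracy there is the relative error. A uniform bound on this error over a region gives the same bound for the probability of every event in that region, however rare. This paper determines when such a bound can hold up to the corner, and how small it can be.

Nonparametric estimators of the copula density include the Bernstein estimator of Sancetta and Satchell (2004) and the probit transformation estimators of Geenens et al. (2017). Minimax results in quadratic loss are given by Autin et al. (2010). Bouezmarni, El Ghouch and Taamouti (2011) raise the question of relative convergence for unbounded densities. Their Proposition 2 states that the relative error of the Bernstein estimator vanishes as the sample size grows and the point tends to the corner. They leave a bandwidth that adapts to the borders for future work. For a fixed sample, however, their estimator is a polynomial, so its relative error tends to one wherever the density tends to infinity. The statement can therefore hold only if the point is tied to the sample size.

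Extreme value theory goes beyond the data by rescaling. The probability of a remote set is estimated in this way by de Haan and Sinha (1999), and by Draisma et al. (2004) in the model of Ledford and Tawn (1996). Closest to our construction, Cai et al. (2011) and Einmahl et al. (2013) estimate an angular density and rescale it to obtain extreme quantile regions. Best attainable rates are known for the tail index (Hall and Welsh, 1984) and for the stable tail dependence function (Drees and Huang, 1998). Two recent preprints (arXiv:2612.24842 and arXiv:2612.09772) build smooth empirical copulas with tail dependence. To our knowledge, neither a criterion for relative convergence up to the corner nor the optimal rate at each distance has been obtained.

We give both, in every dimension $d\ge2$. Proposition 1 is a necessary and sufficient condition over all estimators. Proposition 2 shows that an explicit estimator converges under tail dependence and regular variation alone. Propositions 3 and 4 give matching lower and upper bounds at each distance over smoothness classes. The lower bounds allow known margins, while the upper bounds use only ranks.

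Several tools are borrowed. The topological view of estimability goes back to Le Cam and Schwartz (1960), and the enumeration argument to Cover (1973) and Dembo and Peres (1994). Power law extrapolation is due to Weissman (1978). Our selection rules adapt the ideas of Lepski (1990), Kerkyacharian et al. (2001) and Goldenshluger and Lepski (2011).

Section 2 defines the estimator. Section 3 contains the criterion, the consistency result and the lower bounds. Section 4 selects the bandwidth and proves the upper bounds. Section 5 treats the usual families and Section 6 concludes.

## 2 Extrapolated copula estimator

Let $X_1,\dots,X_{2n}$ be i.i.d. vectors in $\mathbb R^d$ with continuous margins $F_j$, copula $C$ and copula density $c$. Write $|\cdot|$ for the maximum norm, $\mathbf 1=(1,\dots,1)$, and
$$\delta(t)=C(t\mathbf 1),\qquad m=n/\log n,\qquad q=\lceil\sqrt{\log n}\,\rceil .$$
We work at the origin; the other corners follow by reflection. For $0<a<1$, define a cone and the loss at distance $t\le1/2$ by
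$$K_a=\{u\in(0,\tfrac12]^d:\min_ju_j\ge a|u|\},\qquad \ell_t(\hat c,c)=\sup_{u\in K_a,\ |u|=t}\Big|\log\frac{\hat c(u)}{c(u)}\Big| .$$

Put $x_j=-\log u_j$ and write $x=r\mathbf 1+w$ with $r=\min_jx_j=\log(1/|u|)$. On $K_a$ we have $r\ge\log2$ and $w\in[0,A]^d$, where $A=\log(1/a)$. Let $P$ be the image of $C$ in these coordinates and $f$ its density. Set
$$H(y)=\delta(e^{-y}),\qquad g(y,w)=f(y\mathbf 1+w)/H(y).$$
The density splits into a shape $g$ and a size $H$:
$$c(u)=\frac{g(r,w)H(r)}{u_1\cdots u_d}.\tag{1}$$

We call $c$ *regular at the corner* if it is positive and continuous on $(0,1)^d$ and $t^dc(tv)/\delta(t)$ has a finite positive limit as $t\to0$, locally uniformly in $v\in(0,\infty)^d$. This is regular variation of the density; compare Li and Hua (2015). Equivalently, $\log g(y,w)$ tends to some $\psi(w)$ as $y\to\infty$, locally uniformly in $w\in\mathbb R^d$.

Let $F_{nj}$ be the empirical margins of $X_{n+1},\dots,X_{2n}$. Let $\hat P$ be the empirical distribution of the vectors
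$$Y_i=(-\log F_{nj}(X_{ij}))_{j\le d}\in[0,\infty]^d,\qquad i\le n .$$
These depend only on the ranks. Put $\hat H(y)=\hat P([y,\infty]^d)$.

**The shape.** Fix an integer $p\ge1$ and weights $b_0,\dots,b_{p-1}$ such that $\sum_ib_i\int_i^{i+1}y^l\,dy=1_{\{l=0\}}$ for $0\le l<p$. They exist because a polynomial with zero integral on these $p$ intervals has $p$ roots. With $Q_k(x)=x+[0,1/k)^d$, define
$$\hat f_k(x)=k^d\sum_{i\in\{0,\dots,p-1\}^d}b_{i_1}\cdots b_{i_d}\,\hat P\big(Q_k(x+i/k)\big).$$

A bandwidth at the point $(r,w)$ is a pair $\theta=(k,z)$, where $k$ is an integer in $[q,n]$. There are two kinds.

- If $z$ is an integer in $[q,r]$, we use data from depth $y_\theta=z$. We let $\nu_z$ be uniform on $[z,z+1]$, and $\Gamma_\theta$ be the chain $\bigcup_{l=0}^{k-1}Q_k((z+l/k)\mathbf 1+w)$.
- If $z$ is the symbol $*$, regarded as larger than every integer, we use data from depth $y_\theta=r$. We let $\nu_*$ be the point mass at $r$, and $\Gamma_\theta=Q_k(r\mathbf 1+w)$.

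The estimator of $\log g(r,w)$ and its noise level are
$$\hat\gamma_\theta=\log\frac{\int\hat f_k(y\mathbf 1+w)\,\nu_z(dy)}{\int\hat H(y)\,\nu_z(dy)},\qquad \hat\sigma_\theta=\{m\hat P(\Gamma_\theta)\}^{-1/2}+\eta_\theta,\qquad \eta_\theta=\Big(\frac{k\,e^{y_\theta+|w|}}{m}\Big)^{1/2}.$$
We set $\hat\gamma_\theta=0$ if the logarithm is undefined. Let $\Theta=\{\theta:\hat\sigma_\theta\le1/\log n\}$. We write $f_k,\gamma_\theta,\sigma_\theta$ for the same quantities with $P$ in place of $\hat P$.

**The size.** Put $\hat\tau(y)=\log n/\{n\hat H(y)\}^{1/2}$, and define $\tau$ likewise from $H$. Let $Z$ be the largest integer in $[5,\log n]$ with $n\hat H(Z)\ge\log^4n$. If some integer $j$ satisfies
$$|\log\hat H(Z)+jZ|\le\sqrt Z,\tag{2}$$
only lines of slope $-j$ are allowed. Otherwise all lines are allowed. Let $\hat z$ be the smallest integer in $[1,Z]$ for which an allowed line $\Lambda$ satisfies
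$$|\log\hat H(y)-\Lambda(y)|\le\hat\tau(y)\quad\text{for all real }y\in[\hat z,Z].\tag{3}$$
The value $Z$ is always feasible. Choose such a line, and put $\check H(r)=\hat H(r)$ for $r<\hat z$ and $\check H(r)=e^{\Lambda(r)}$ for $r\ge\hat z$.

Given a choice of $\theta\in\Theta$ at each point, our estimator is
$$\hat c(u)=\frac{e^{\hat\gamma_\theta}\check H(r)}{u_1\cdots u_d}.\tag{4}$$
If $\Theta$ is empty or $Z$ does not exist, we set $\hat c(u)=1$. The estimator does not depend on $a$.

## 3 Main results

We first ask for which families relative convergence at the corner is possible at all. Define the possibly infinite pseudometric
$$D_a(c',c)=\limsup_{t\to0}\ell_t(c',c).$$
Losses of estimators are always assumed measurable.

**Proposition 1.** *Let $\mathcal F$ be a nonempty family of copula densities that are positive and continuous on $(0,1)^d$. The following are equivalent.*

**(i)** *Some estimator $\hat c_n$, which may use the true margins, satisfies $D_a(\hat c_n,c)\to0$ in probability for all $a$ and all $c\in\mathcal F$.*

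**(ii)** *$\mathcal F$ is separable for each $D_a$.*

**(iii)** *Some rank-based estimator $\hat c_n$ with values in $\mathcal F$ satisfies, for all $c\in\mathcal F$, $\hat c_n/c\to1$ almost surely, uniformly on each cone $K_a$ and on each compact subset of $(0,1)^d$.*

*Suppose also that the members of $\mathcal F$ are regular at the corner, and that the ratio of any two of their diagonals $\delta$ has a limit in $[0,\infty]$ at zero. Then (i)–(iii) hold if and only if the diagonals fall into countably many classes under asymptotic proportionality.*

**Proof of Proposition 1** Clearly (iii) implies (i).

Suppose that (i) holds and (ii) fails. Then, for some $a$ and $\epsilon>0$, uncountably many members of $\mathcal F$ are at mutual $D_a$-distance greater than $\epsilon$. For some $n$, uncountably many of them satisfy
$$\Pr\nolimits_c\{D_a(\hat c_n,c)<\epsilon/2\}>2/3 .$$
These events are disjoint. Hence the corresponding laws of the sample, taken with uniform margins, are at mutual total variation distance at least $1/3$. This contradicts the separability of $L^1$.

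Now assume (ii). For $i\ge3$ let
$$d_i(c',c)=\sup\{|\log(c'/c)(u)|:\ u\in K_{1/i}\cup[1/i,1-1/i]^d\}.$$
These pseudometrics increase with $i$, and $\mathcal F$ is separable for each of them. Indeed, fix $\epsilon>0$ and a countable $D_{1/i}$-dense set. For each $c$ there are a member $c'$ of this set and a rational $t_0$ such that $|\log(c'/c)|\le\epsilon$ on $K_{1/i}\cap\{|u|\le t_0\}$. The rest of the region is relatively compact, and there $\log c$ is within $\epsilon$ of a polynomial with rational coefficients. So countably many sets of $d_i$-diameter at most $2\epsilon$ cover $\mathcal F$.

Cover $\mathcal F$ by balls $\mathcal B_{ij}=\{c\in\mathcal F:d_i(c,c_{ij})\le1/i\}$, $j\ge1$, with centres in $\mathcal F$. If $c\in\mathcal F\setminus\mathcal B_{ij}$, continuity gives a box in the region whose mass under $c$ differs from its mass under $c_{ij}$ by a factor greater than $e^{1/i}$. Thus $C$ is at a positive uniform distance from the copulas of $\mathcal B_{ij}$.

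Almost surely, the empirical copula is eventually within $n^{-1/3}$ of $C$ (Deheuvels, 1979). Let $\hat c^{(i)}$ be the centre of the first ball $\mathcal B_{ij}$ that contains a copula within $n^{-1/3}$ of the empirical copula, or $c_{i1}$ if there is none. For each $i$, this ball is eventually the first one containing $c$.

Let $\hat I$ be the largest $I\le n$ such that $d_i(\hat c^{(i)},\hat c^{(I)})\le2/i$ for $3\le i\le I$, and put $\hat c_n=\hat c^{(\hat I)}$. Every fixed $I$ eventually meets this requirement. Then $\hat I\ge I$ and
$$d_I(\hat c_n,c)\le d_I(\hat c^{(\hat I)},\hat c^{(I)})+d_I(\hat c^{(I)},c)\le3/I .$$
This proves (iii).

For the last assertion, densities in different classes are at infinite $D_a$-distance. Within the class of a diagonal $\delta_0$, map $c$ to the function $v\mapsto\lim_{t\to0}\log\{t^dc(tv)/\delta_0(t)\}$. This map is a $D_a$-isometry into the continuous functions on $\{v\in[a,1]^d:|v|=1\}$, which form a separable space. ■

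The estimator in (iii) is a genuine copula density, but it is not explicit. We now turn to (4). Define the convex set
$$\mathcal T=\{x:\ \min_jx_j>\tfrac12,\ \ \max_jx_j-\min_jx_j<A+2\}.$$

**Condition (M).** The functions $\log f$ on $\mathcal T$ and $\log H$ on $(\frac12,\infty)$ have a common modulus of continuity $\omega$. Moreover, $|\log g(y,w)|\le L$ for $y\ge\log2$ and $w\in[0,A+1]^d$.

Below, $B,B_0,B_1,B_2$ depend only on $d$ and $p$. Other constants, the $o(1)$ terms and the meaning of "large $n$" may also depend on $a$ and on the parameters of the assumptions. They are always uniform in $u\in K_a$ and in $\theta$. Under (M), $f\asymp H(y_\theta)$ on $\Gamma_\theta$. Since $H(y)\le e^{-y}$ and $d\ge2$, it follows that
$$\sigma^2_{(k,z)}\asymp\frac{k^{d-1}}{mH(z)}\quad(z\ne*),\qquad\sigma^2_{(k,*)}\asymp\frac{k^d}{mH(r)}.\tag{5}$$

**Lemma 1.** *Assume (M). For large $n$, the following hold on an event $E_n$ of probability at least $1-n^{-2}$.*

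**(i)** *If $y\ge\log2$ and $m\max\{H(y),\hat H(y)\}\ge\log n$, then $\log\{\hat H(y)/H(y)\}=o(1)$.*

**(ii)** *If $\min(\sigma_\theta,\hat\sigma_\theta)\le(\log n)^{-1/2}$, then $\hat\sigma_\theta/\sigma_\theta=1+o(1)$ and $\hat\gamma_\theta-\gamma_\theta=o(1)$.*

**(iii)** *If $\omega$ is linear, the error in (i) is $O(\{mH(y)\}^{-1/2})$, and in (ii) we have $|\hat\gamma_\theta-\gamma_\theta|\le B\hat\sigma_\theta$.*

**Proof of Lemma 1** Let $U_{ij}=F_j(X_{ij})$. Let $T_j(\alpha)$ be the order statistic of rank $\lfloor n\alpha\rfloor+1$ among $U_{n+1,j},\dots,U_{2n,j}$. Almost surely, $F_{nj}(X_{ij})\le\alpha$ if and only if $U_{ij}<T_j(\alpha)$.

A difference of two uniform order statistics is distributed as a uniform order statistic. Bernstein's inequality and a union bound over pairs of ranks therefore give, with probability at least $1-n^{-2}/2$, for all $j$ and $0\le\alpha<\beta<1$,
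$$|T_j(\beta)-T_j(\alpha)-(\beta-\alpha)|\le B_0\Big(\sqrt{\tfrac{\beta-\alpha}m}+\tfrac1m\Big),\qquad|T_j(\beta)-\beta|\le B_0\Big(\sqrt{\tfrac\beta m}+\tfrac1m\Big).\tag{6}$$

Given the second half of the sample, the $Y_i$ are i.i.d. with a law $\tilde P$ on a fixed grid of $(n+1)^d$ points. Consider all orthants $[y,\infty]^d$, and all translates of the cubes and chains with $k\le n$. The trace of a chain on the grid is determined by the positions of the numbers $x_j+l/k$ among the grid values. For given $k$, this leaves at most $\{n(k+1)+1\}^d$ possibilities. So the total number of traces is polynomial in $n$. By Bernstein's inequality again, with probability at least $1-n^{-2}/2$, all these sets $\Gamma$ satisfy
$$\big|\hat P(\Gamma)^{1/2}-\tilde P(\Gamma)^{1/2}\big|\le B_0m^{-1/2}.\tag{7}$$
Let $E_n$ be the event that (6) and (7) hold.

We have $\tilde P([y,\infty]^d)=C(T_1(e^{-y}),\dots,T_d(e^{-y}))\le T_1(e^{-y})$ and $H(y)\le e^{-y}$. By (6) and (7), the hypothesis of (i) thus forces $me^{-y}\ge\frac12\log n$. Monotonicity of $C$ and (6) then give
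$$\big|\log\{\tilde P([y,\infty]^d)/H(y)\}\big|\le\omega\big(B_1(e^y/m)^{1/2}\big).$$
Together with (7), this proves (i) and the first claim in (iii).

For (ii), note that $\eta_\theta=o(1)$. Let $\Gamma=\Gamma_\theta+v$ with $v\in[0,p/k]^d$, and let $Q$ be one of its cubes. In the original coordinates, $Q$ has sides $(\alpha_j,\beta_j]$ with
$$m(\beta_j-\alpha_j)\ge\eta_\theta^{-2}/(2e^2),\qquad m\alpha_j\ge k\eta_\theta^{-2}/e^3 .$$
The number $\tilde P(Q)$ is the $C$-mass of $\prod_j[T_j(\alpha_j),T_j(\beta_j))$. By (6), the coordinatewise affine map between the two boxes has a Jacobian within $B_1\eta_\theta$ of one. It moves each logarithmic coordinate by at most $B_1\eta_\theta/\sqrt k$, so the points stay in $\mathcal T$. Changing variables and summing over the cubes gives
$$|\log\{\tilde P(\Gamma)/P(\Gamma)\}|\le B_2\eta_\theta+\omega(B_1\eta_\theta/\sqrt q)=o(1).$$

Also $P(\Gamma)=(1+o(1))P(\Gamma_\theta)$, because $|v|\le p/q$. The hypothesis gives $m\max\{P(\Gamma_\theta),\hat P(\Gamma_\theta)\}\ge\log n$, so (7) yields $\hat\sigma_\theta/\sigma_\theta=1+o(1)$. After enlarging $B_2$, it also yields
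$$|\hat P(\Gamma)/P(\Gamma)-1|\le B_2\{\sigma_\theta+\omega(B_1\sigma_\theta/\sqrt q)\}.\tag{8}$$

The numerator in $\hat\gamma_\theta$ equals $\mathrm{vol}(\Gamma_\theta)^{-1}\int\hat P(\Gamma_\theta+v)\,\mu(dv)$. Here $\mu$ is a signed measure on $[0,p/k]^d$ of mass one and total variation at most $(\sum_i|b_i|)^d$. So its relative error obeys (8), with a larger constant that depends only on $d$ and $p$.

In the denominator, (5) gives $mH(y)\gtrsim k\sigma_\theta^{-2}$ on the support of $\nu_z$, so (i) applies. This proves (ii). If $\omega$ is linear, the relative error of the denominator and the last term of (8) are both $O(\sigma_\theta/\sqrt q)=o(\sigma_\theta)$. This completes (iii). ■

The next result needs no derivative and no second order condition. The case $j=1$ is tail dependence. The case $j=d$ covers densities with a finite positive limit at the corner.

**Proposition 2.** *Let $c$ be regular at the corner, and let $\theta\in\Theta$ be chosen in any way at each point. For every $a$, almost surely,*

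**(i)** $\sup_{u\in K_a}|\hat\gamma_\theta-\log g(r,w)|\to0$;

**(ii)** *if $\delta(t)/t^j\to b\in(0,\infty)$ for some integer $j$, then* $\sup_{u\in K_a}|\hat c(u)/c(u)-1|\to0$.

**Proof of Proposition 2** The locally uniform convergence of $\log g$ to $\psi$ makes $\log f$ uniformly continuous on $\mathcal T$ and gives the bound on $\log g$ in (M). Moreover,
$$\log H(y+h)-\log H(y)=\log g(y,h\mathbf 1)-\log g(y+h,0)\to\psi(h\mathbf 1)-\psi(0)$$
locally uniformly in $h$. Hence (M) holds. By the Borel–Cantelli lemma, we may work on $E_n$.

Since $H(q)\ge e^{-O(q)}$, (5) and Lemma 1 show that $\Theta$ contains $(q,q)$ if $r\ge q$, and $(q,*)$ otherwise. For every $\theta\in\Theta$ we have $\hat\gamma_\theta=\gamma_\theta+o(1)$. As $k\ge q$, we also have $f_k=(1+o(1))f$. Therefore $\gamma_\theta=\gamma^0_z+o(1)$, where
$$\gamma_z^0=\log\frac{\int g(y,w)H(y)\,\nu_z(dy)}{\int H(y)\,\nu_z(dy)}.\tag{9}$$
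If $z=*$, this is $\log g(r,w)$. Otherwise $q\le z\le r$, and both $\gamma_z^0$ and $\log g(r,w)$ equal $\psi(w)+o(1)$. This proves (i).

For (ii), Lemma 1 gives $Z\ge q$ and $\log\hat H(Z)=\log b-jZ+o(1)$. So (2) selects $j$. For $r\le Z$, (3) gives
$$|\log\{\check H(r)/H(r)\}|\le\hat\tau(Z)+o(1)=o(1).$$
For $r>Z$,
$$\Lambda(r)=\Lambda(Z)-j(r-Z)=\log b-jr+o(1)=\log H(r)+o(1).$$
Comparing (1) and (4) ends the proof. ■

We now study rates. Fix $a$, let $s\ge1$ and put $s_0=\lceil s\rceil-1$. Write $[\varphi]_s\le L$ if, on $\mathcal T$, the derivatives of $\varphi$ of orders $1,\dots,s_0$ are bounded by $L$, and those of order $s_0$ are Hölder with exponent $s-s_0$ and constant $L$.

Let $\mathcal S(s,L)$ be the set of copula densities for which $[\log f]_s\le L$, $\log H$ is $L$-Lipschitz on $(\frac12,\infty)$, and $|\log g|\le L$ as in (M). These densities satisfy (M) with a linear $\omega$.

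Let $\rho>0$, and let $J\subset[1,\infty)$ be a compact interval, possibly a point, with $\kappa=\max J$. The class $\mathcal C=\mathcal C(s,\rho,J,L)$ consists of the $c\in\mathcal S(s,L)$ such that, for some $\kappa'\in J$, $|\beta|\le L$ and function $\psi$,
$$|\log H(y)-\beta+\kappa'y|\le Le^{-\rho y},\qquad|\log g(y,w)-\psi(w)|\le Le^{-\rho y}\tag{10}$$
for all $y\ge\log2$ and $w\in[0,A+1]^d$. Thus $\kappa'$ is the tail order and $\rho$ is the second order parameter.

Define two distances $t_n'<t_n$ and a rate $R_n$ by
$$t_n^{\rho}=m^{-1/(2+d/s+\kappa/\rho)},\qquad (t_n')^{\rho}=m^{-1/(2+(d-1)/s+\kappa/\rho)},$$
$$R_n(t)=\begin{cases}(mt^\kappa)^{-s/(2s+d)},& t_n\le t\le1/2,\\ t^\rho,& t_n'\le t<t_n,\\ (t_n')^\rho,&0<t<t_n'.\end{cases}$$
As $t$ decreases, $R_n$ rises until $t_n$, falls until $t_n'$, and then stays constant. Put $R_n^J=R_n$ if $J$ is a point. Otherwise put
$$R_n^J(t)=R_n(t)+1_{\{t<t_n'\}}\,\zeta_n\log(1/t),\qquad\zeta_n=n^{-1/(2+\kappa/\rho)}.$$

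**Proposition 3.** *If $L$ is large enough, there is $\epsilon_*>0$ such that, for all large $n$ and all $0<t\le1/2$,*
$$\inf_{\hat c}\ \sup_{c\in\mathcal C}\ \Pr\nolimits_c\{\ell_t(\hat c,c)\ge\epsilon_*R_n^J(t)\}\ge\tfrac14 .$$
*The infimum includes estimators that use the true margins.*

**Proof of Proposition 3** *Step 1: a family of copulas.* Call a function $\xi$ on $\mathcal T$ admissible if $|\xi|\le1/2$, $[\xi]_s\le1$, and
$$|\xi(x)-\xi_\infty(x)|\le e^{-\rho\min_jx_j}$$
for some $\xi_\infty$ that is invariant under translations along $\mathbf 1$. Let $\bar x$ be the mean of the coordinates of $x$. For $\kappa'\in J$ and admissible $\xi$, put
$$\phi(u)=\epsilon_0\,e^{-\kappa'\bar x}\{1+\xi(x)\}1_{\mathcal T}(x)/(u_1\cdots u_d).$$
This function is supported in $(0,3/4]^d$. Its one-dimensional margins $\phi_j$ are uniformly $O(\epsilon_0)$, because $\kappa'\ge1$.

Choose a smooth $\chi$ with $|\chi|\le1$ and $\int_0^1\chi=0$, equal to $1$ on $(0,1/4]$ and to $0$ on $[3/4,1)$. Let $\pi=4\cdot1_{(3/4,1)}$, and define
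$$c(u)=1-\prod_j\chi(u_j)+\phi(u)-\sum_j\phi_j(u_j)\prod_{l\ne j}\pi(u_l)+(d-1)\Big(\int\phi\Big)\prod_j\pi(u_j).$$
All margins of $c$ equal one. On $(0,3/4]^d$ the last two terms vanish and $c\ge\phi$. Elsewhere $c\ge1/2$, once $\epsilon_0$ is fixed small enough. So $c$ is a copula density.

On $\mathcal T$, $f$ is $\epsilon_0e^{-\kappa'\bar x}(1+\xi)$ plus a fixed smooth nonnegative function that vanishes for $\min_jx_j\ge\log4$. Integration gives
$$H(y)\asymp e^{-\kappa'y},\qquad|H'(y)|\lesssim e^{-\kappa'y},\qquad H(y)=be^{-\kappa'y}\{1+O(e^{-\rho y})\},$$
where $b\asymp1$ is obtained by replacing $\xi$ with $\xi_\infty$. Hence $c\in\mathcal C$ for large $L$, uniformly in $\kappa'$ and $\xi$.

Let $c^0,\phi^0$ correspond to $\kappa'=\kappa$ and $\xi=0$. By the Cauchy–Schwarz inequality,
$$(\phi_j-\phi_j^0)^2\le\phi_j^0\int(\phi-\phi^0)^2/\phi^0\,du_{-j}.$$
Using the two lower bounds on $c^0$, the Kullback–Leibler divergence between the laws of the sample satisfies
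$$\mathrm{KL}\le2n\int\frac{(c-c^0)^2}{c^0}\lesssim n\int\frac{(\phi-\phi^0)^2}{\phi^0}.\tag{11}$$

*Step 2: the term $R_n$.* Take $\kappa'=\kappa$, $R=R_n(t)$, $h=R^{1/s}$ and $r=\log(1/t)$. Let
$$x^{(i)}=r\mathbf 1+(0,2ih,0,\dots,0),\qquad1\le i\le N=\lfloor A/(2h)\rfloor .$$
Since $R\le t_n^\rho$, we have $\log N\gtrsim\log n$. Let $\Psi$ be smooth and supported in $(-1,1)^d$, with $0\le\Psi\le\Psi(0)=1$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$.

If $t\ge t_n'$, take
$$\xi_i(x)=\epsilon R\,\Psi\big((x-x^{(i)})/h\big).$$
Here $R\le t^\rho$, so $\xi_i$ is admissible for small $\epsilon$, with $\xi_\infty=0$. Also $R\le(mt^\kappa)^{-s/(2s+d)}$, so (11) gives $\mathrm{KL}\lesssim n\epsilon^2R^2h^dt^\kappa\le\epsilon^2\log n$.

If $t<t_n'$, put $r_n'=\log(1/t_n')$ and take the ridges
$$\xi_i(x)=\epsilon R\,\Psi\Big(\frac{x-x^{(i)}-(x_1-r)\mathbf 1}{h}\Big)\,\vartheta(x_1-r_n').$$
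Since $R=e^{-\rho r_n'}$, they are admissible for small $\epsilon$, with $\xi_\infty$ obtained by dropping $\vartheta$. Now $\mathrm{KL}\lesssim n\epsilon^2R^2h^{d-1}(t_n')^\kappa=\epsilon^2\log n$.

In both cases $\xi_i(x^{(i')})=\epsilon R\,1_{\{i=i'\}}$. So $c^0$ and these $N$ densities are at mutual $\ell_t$-distance at least $2\Delta$, with $\Delta\gtrsim\epsilon R$. Fix $\epsilon$ so small that $\mathrm{KL}\le\frac1{10}\log N$. Under these two conditions, Theorem 2.5 of Tsybakov (2009) states that every estimator has error at least $\Delta$, under one of the hypotheses, with probability at least
$$\frac{\sqrt N}{1+\sqrt N}\Big(\frac45-\frac1{\sqrt{5\log N}}\Big).$$
This exceeds $1/4$ for large $n$.

*Step 3: unknown tail order.* Suppose $J$ is not a point. Put $z^\circ=\log n/(2\rho+\kappa)$, so that $\zeta_n=e^{-\rho z^\circ}$. With $y=\bar x-z^\circ$, take
$$\kappa'=\kappa-\epsilon\zeta_n,\qquad1+\xi=\exp\{-\epsilon\zeta_nz^\circ-\epsilon\zeta_ny(1-\vartheta(y))\}.$$
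We have $\zeta_nz^\circ\to0$, and $\zeta_n|y|\le e^{-\rho\bar x}/\rho$ for $y<0$. So $\xi$ is admissible for small $\epsilon$ and large $n$, with a constant $\xi_\infty$.

Here $\phi/\phi^0=\exp\{\epsilon\zeta_ny\vartheta(y)\}$, and (11) gives $\mathrm{KL}\lesssim n\epsilon^2\zeta_n^2e^{-\kappa z^\circ}=\epsilon^2$. For small $\epsilon$, the two laws are therefore at total variation distance at most $1/2$.

If $r\ge2z^\circ$, then $\ell_t(c,c^0)\ge\epsilon\zeta_nr/2$. Every estimator then has error at least $\epsilon\zeta_nr/4$, under one of the two laws, with probability at least $1/4$. If $r_n'<r<2z^\circ$, then $\zeta_nr\le R_n(t)$ for large $n$, and Step 2 suffices. Taking the larger of the two bounds ends the proof. ■

## 4 Bandwidth Selection

We choose $\theta$ separately at each point. Write $\theta\wedge\theta'$ for the coordinatewise minimum. With the constant $B=B(d,p)$ of Lemma 1, put
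$$\hat M(\theta)=\max_{\theta'\in\Theta}\Big[|\hat\gamma_{\theta\wedge\theta'}-\hat\gamma_{\theta'}|-B(\hat\sigma_{\theta\wedge\theta'}+\hat\sigma_{\theta'})\Big]_+ .$$
Let $\hat\theta$ minimize $\hat M(\theta)+\hat\sigma_\theta$ over $\Theta$, and let $\hat c$ be (4) with $\theta=\hat\theta$. This estimator uses none of $s,\rho,J,L,a$.

**Proposition 4.** *Let $1\le s\le p$. For large $n$, each of (i)–(iii) holds with probability at least $1-n^{-2}$, simultaneously in $t$, with constants that are uniform over the class.*

**(i)** *If $c\in\mathcal S(s,L)$, then $\ell_t(\hat c,c)\lesssim\{m\delta(t)\}^{-s/(2s+d)}$ for all $t\le1/2$ with $m\delta(t)\ge(\log n)^{4s+2d}$.*

**(ii)** *If $c\in\mathcal C$ and $J=\{\kappa\}$ with $\kappa$ an integer, then $\ell_t(\hat c,c)\lesssim R_n(t)$ for all $0<t\le1/2$.*

**(iii)** *If $c\in\mathcal C$ and $J$ contains no integer, then for all $0<t\le1/2$,*
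$$\ell_t(\hat c,c)\lesssim R_n(t)+1_{\{t<t_n'\}}\,\zeta_n'\log(1/t),\qquad\zeta_n'=(n/\log^2n)^{-1/(2+\kappa/\rho)} .$$

**(iv)** *For every $J$, a rank-based modification of $\check H$ that uses $s,\rho,J$ gives $\sup_t\ell_t(\hat c,c)/R_n^J(t)=O_P(1)$, uniformly over $\mathcal C$.*

**Proof of Proposition 4** We work on $E_n$.

*Step 1: bias.* For $\theta=(k,z)$ put $\beta_\theta=k^{-s}+e^{-\rho z}$, with $e^{-\rho*}=0$. We claim that, for all $\theta'=(k',z')$,
$$|\gamma_\theta-\log g(r,w)|\lesssim\beta_\theta,\qquad|\gamma_{\theta\wedge\theta'}-\gamma_{\theta'}|\lesssim\beta_\theta.\tag{12}$$
For $z=*$, the argument uses only $c\in\mathcal S(s,L)$.

The function $v\mapsto f(x+v)/f(x)$ has bounded Hölder norm of order $s$ on $[0,1]^d$, uniformly for $x$ in the cone. The weights reproduce polynomials of degree $s_0<p$. Taylor's formula therefore gives $f_k/f=1+O(k^{-s})$, and so $\gamma_{(k,z)}=\gamma_z^0+O(k^{-s})$. By (9) and (10), $|\gamma_z^0-\gamma_{z'}^0|\lesssim e^{-\rho z}$ for $z'\ge z$. This proves the first bound in (12), and the second when $k'\ge k$.

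If $k'<k$ and $z'\le z$, the second difference is zero. Suppose $k'<k$ and $z'>z$. The ratio $f_{k'}(y\mathbf 1+w)/H(y)$ is bounded away from zero. It is also the integral of $g(y,w+\cdot)$ against a kernel of bounded $L^1$ norm that does not depend on $y$. By (10), it varies by $O(e^{-\rho z})$ over $y\ge z$. Both $e^{\gamma_{(k',z)}}$ and $e^{\gamma_{(k',z')}}$ are averages of this ratio over such $y$. This proves (12).

*Step 2: the shape.* By (5) and the monotonicity of $H$,
$$\sigma_{\theta\wedge\theta'}\lesssim\min(\sigma_\theta,\sigma_{\theta'}).$$
So Lemma 1 applies to $\theta\wedge\theta'$ whenever $\theta,\theta'\in\Theta$, and (12) gives $\hat M(\theta)\lesssim\beta_\theta$. Passing through $\hat\gamma_{\theta\wedge\hat\theta}$ and using the definition of $\hat\theta$,
$$|\hat\gamma_{\hat\theta}-\hat\gamma_\theta|\le\hat M(\theta)+\hat M(\hat\theta)+B(2\hat\sigma_{\theta\wedge\hat\theta}+\hat\sigma_{\hat\theta}+\hat\sigma_\theta)\lesssim\hat M(\theta)+\hat\sigma_\theta .$$
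Consequently,
$$|\hat\gamma_{\hat\theta}-\log g(r,w)|\lesssim\beta_\theta+\sigma_\theta\qquad(\theta\in\Theta).\tag{13}$$

In case (i), take $z=*$ and $k=\lceil\{mH(r)\}^{1/(2s+d)}\rceil\ge\log^2n$. Then $\sigma_\theta\asymp k^{-s}$, so $\theta\in\Theta$ and (13) is $O(k^{-s})$. For $c\in\mathcal C$ and $t\ge t_n$, this choice gives $O(R_n(t))$, since $H(r)\gtrsim t^\kappa$.

For $t<t_n$, take $z=\lfloor\min(r,r_n')\rfloor$ and $k=\lceil e^{\rho z/s}\rceil$. Here $z\asymp\log n$. By (5) and the definition of $t_n'$,
$$\sigma_\theta^2\lesssim e^{\{\kappa+\rho(d-1)/s\}z}/m\le e^{-2\rho z}.$$
So $\theta\in\Theta$, and (13) is $O(e^{-\rho z})=O(R_n(t))$.

*Step 3: the size.* Whatever the outcome of (2), Lemma 1 and (3) give
$$|\log\{\check H(r)/H(r)\}|\lesssim\tau(r)\qquad(r\le Z).\tag{14}$$
In case (i) we have $r\le Z$ and $\tau(r)\lesssim\sqrt{\log n}\;k^{-s-d/2}\le k^{-s}$. This proves (i).

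Now let $c\in\mathcal C$. Then $\kappa'Z=\log n+O(\log\log n)$ and $\log\hat H(Z)=-\kappa'Z+O(1)$. For large $n$, (2) thus selects $j=\kappa$ in case (ii), and no integer in case (iii). In both cases the line $\Lambda_0(y)=\beta-\kappa'y$ is allowed.

Let $z_1$ be the first positive integer with $Le^{-\rho z_1}\le\tau(z_1)/4$. Then
$$e^{-z_1}\asymp(\log^2n/n)^{1/(2\rho+\kappa')},\qquad r_n'\le z_1\le Z-1,\qquad\tau(z_1)\lesssim\zeta_n'=o\big((t_n')^\rho\big).$$
On $[z_1,Z]$ we have $|\log\hat H-\Lambda_0|\le o(\tau)+\tau/4\le\hat\tau$. Hence $\hat z\le z_1$, and $|\Lambda-\Lambda_0|\lesssim\zeta_n'$ at both $z_1$ and $z_1+1$.

For $r\ge z_1$, the error of $\log\check H(r)$ is therefore $O(\zeta_n')$ in case (ii), where the slopes agree, and $O(\zeta_n'r)$ in case (iii). For $r\le z_1$ it is $O(\zeta_n')$ by (14). Combining this with Step 2 for $t<t_n$, and using (i) for $t\ge t_n$, proves (ii) and (iii).

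*Step 4: known parameters.* If $J=\{\kappa\}$, allow only the slope $-\kappa$ and argue as in case (ii). Otherwise keep $\check H$ for $r\le r_n'$, where (14) suffices. For $r>r_n'$, use the line that interpolates $\log\hat H$ at $z^\circ$ and $z^\circ+1$.

At these two points, Chebyshev's inequality gives the second bound in (6) and the bound (7) with $n$ in place of $m$ and with $O_P(1)$ constants. The proof of Lemma 1(i) then yields
$$\log(\hat H/H)=O_P\big((nH)^{-1/2}\big)=O_P(\zeta_n).$$
By (10), the line is within $O_P(\zeta_n)(1+|r-z^\circ|)$ of $\Lambda_0(r)$. For $r>r_n'$ we have $1+z^\circ\lesssim r$ and $|\Lambda_0(r)-\log H(r)|\le L(t_n')^\rho$. This proves (iv). ■

For large $L$, Propositions 3 and 4 show that **$R_n^J(t)$ is the minimax rate over $\mathcal C$ at every distance $t$, whether or not the margins are known.** In particular, when the tail order ranges over a nondegenerate interval, uniformly consistent estimation at a distance $t=t(n)$ is possible if and only if
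$$\log(1/t)=o\big(n^{1/(2+\kappa/\rho)}\big).$$

## 5 Illustration

We consider the five bivariate families simulated by Bouezmarni, El Ghouch and Taamouti (2011). Suppose $c$ is smooth and positive inside the square. Suppose also that $t^{2-\kappa}c(tv)$ and $t^{-\kappa}\delta(t)$ are smooth positive functions of $(t^\rho,v)$ up to $t=0$. Then $c$ is regular at the corner and, for every $s$, belongs to $\mathcal C(s,\rho,\{\kappa\},L)$ for some $L$. The explicit formulas give the following values.

| Copula | Corner | $\kappa$ | $\rho$ |
|---|---|---|---|
| Clayton, parameter $\alpha>0$ | $(0,0)$ | 1 | $\alpha$ |
| Gumbel, parameter greater than 1 | $(1,1)$ | 1 | 1 |
| Student, $\nu$ degrees of freedom | any | 1 | $2/\nu$ |
| Frank | any | 2 | 1 |

The same data-driven estimator therefore converges up to the corner in all four cases.

The hardest case in their simulations is the Clayton copula with Kendall's tau $0.75$, that is, $\alpha=6$. For its class with $s=2$, the minimax relative error is $m^{-1/3}$ at a fixed distance, $m^{-6/19}$ at $t_n$, and $m^{-3/8}$ at the corner. So the corner is easier than the interior. For a known tail order, this happens exactly when $\rho>\kappa s$.

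For the Gaussian copula with correlation $\varrho\in(0,1)$,
$$\log c(t,t)=\frac{\varrho}{1+\varrho}\{\Phi^{-1}(t)\}^2-\frac12\log(1-\varrho^2).$$
Distinct correlations are at infinite $D_a$-distance. By Proposition 1, no estimator, parametric or not, converges relatively at the corner for more than countably many values of $\varrho$.

Finally, the restriction to cones is necessary. Along a sequence tending to the origin with $u_1/u_2\to0$, the Clayton density is equivalent to $(1+\alpha)u_2^{-1}(u_1/u_2)^\alpha$. Distinct parameters are again infinitely far apart. The argument that (i) implies (ii) in Proposition 1 shows that convergence uniformly along such a sequence can hold for only countably many $\alpha$.

## 6 Conclusion

For positive continuous copula densities, relative convergence up to the corner is possible exactly on separable families. It holds for all tail dependent copulas that are regular at the corner, and it is impossible for the Gaussian family. Over the classes $\mathcal C$, we found the minimax rate at every distance. The bandwidth that attains it uses local data at first, and then borrows data from a depth where they are still plentiful.

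The explicit estimator does not have exactly uniform margins, its constant $B$ has not been optimized, and we did not study its finite sample behavior. For an unknown noninteger tail order, our bound for its data-driven version loses a logarithmic factor in the extrapolation term.
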